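# A Change-of-Variables Proof of Privacy for Coordinate-Hiding Secure Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*— TinySecAgg, a protocol of Sami and Güler, sums sparse gradients while hiding their values and coordinates. Its privacy theorem says that an honest-but-curious server, colluding with a fixed set of at most $T$ users, learns nothing about the other users' inputs beyond the aggregate and what the colluders already hold. We give a short proof of this theorem in its original model, with private channels between users, independent uniform masks, and a fixed set of surviving users. From each encoding polynomial we subtract an explicit polynomial that carries the same secret and vanishes at the colluders' points. One identity then expresses the uploads through the aggregate and noise that is independent of the inputs. The proof evaluates no entropy, inverts no matrix, does not reconstruct the uploads from the colluders' shares, and treats all coalition sizes up to $T$ at once.**

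***Index Terms*— Federated learning, secure aggregation, gradient sparsification, secret sharing, information-theoretic privacy.**

## I. Introduction

In federated learning, users train a common model by sending gradients to a server [1]. Since a gradient can expose the data that produced it [2], secure aggregation (SA) is used to let the server compute the sum of the gradients and nothing else [3].

To save bandwidth, each user may contribute only $K$ of its $d$ gradient entries. Sami and Güler [4] showed that a server that sees the positions of these entries over many rounds, with the model held fixed, can recover individual gradients despite SA. They designed TinySecAgg to hide the positions together with the values. Their main theorem [4, Thm. 1] establishes perfect privacy against the server and up to $T$ colluding users. Its proof [4, App. D, (41)–(63)] computes one conditional entropy, bounds another, and finds that the two agree.

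In this work, we prove the same theorem by a single change of variables. The device behind it, a sharing of the secret in which every colluder's share is zero, is classical [5], [6], [7]. Our contribution is its use for TinySecAgg:

1) We prove the privacy theorem in the honest-but-curious model of [4], for every joint distribution of the inputs, every fixed coalition of at most $T$ users, and every fixed set of survivors. The adversary may also receive the late messages of dropped users.
2) We remove three steps of the conventional argument: showing that the colluders' shares are uniform, reconstructing the uploads from those shares, and reducing smaller coalitions to size $T$.
3) When at least $M+T$ users survive, where $M$ is the number of shards, the same identity gives correctness. With fresh masks in each round, it also gives privacy over many rounds, conditioned on all the aggregates.

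## II. Related Works

The encoding in TinySecAgg is the packed form [8] of Shamir's secret sharing [9], known in coded computing as Lagrange encoding [10]. Its online step, which combines a public masked value with precomputed shares, follows the pattern of Beaver's multiplication technique [11]. The protocol and the statements of its privacy and correctness theorems are due to [4].

Privacy of coded SA is commonly proved through a chain of information inequalities, as in [4], [12], [13]. The shortest related treatment known to us is by Tang, Zhu, and Tang [14], who extend the two-polynomial construction to top-$K$ sparsification. Their one-paragraph analysis states that the offline shares hide the secrets, that the broadcasts act as one-time pads, and that the last messages are functions of the earlier ones and the aggregate. This is also the outline of [4, App. D] and of the standard simulation argument for the BGW protocol [15], [16]. We compare our proof with this outline in the Appendix. A scheme with dynamic sparsity is proposed in the dissertation [17], whose analysis we have not examined.

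Our main tool comes from linear secret sharing. There, privacy is proved by adding a sharing that changes the secret but is invisible to the coalition, often called a *sweeping vector*. The idea appears in the work of Karchmer and Wigderson [5] and is standard in multi-party computation [6], [7]. The map $L$ in (5) is its packed version.

## III. Problem Formulation

We consider one round with a server and $N$ users, over a prime field $\mathbb F_p$. The input of user $i\in[N]$ is $X_i\triangleq(\overline{\mathbf x}_i,\mathcal K_i)$. Here $\mathcal K_i$ is an ordered set of $K$ coordinates in $[d]$, and $\overline{\mathbf x}_i\in\mathbb F_p^d$ is zero outside $\mathcal K_i$. Let $x_{ik}$ be the entry of $\overline{\mathbf x}_i$ at the $k$th selected coordinate, and let $\mathbf a_{ik}\in\mathbb F_p^d$ be the one-hot vector of that coordinate. For a set $\mathcal U\subseteq[N]$ of surviving users, the server is to compute

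$$\mathbf x_{agg}\triangleq\sum_{i\in\mathcal U}\overline{\mathbf x}_i=\sum_{i\in\mathcal U}\sum_{k\in[K]}x_{ik}\mathbf a_{ik}.\tag{1}$$

The inputs may have any joint distribution. We write $X_{\mathcal S}\triangleq\{X_i\}_{i\in\mathcal S}$.

*Threat Model:* All parties follow the protocol, and users are connected by private channels. The server pools its observations with a coalition $\mathcal T\subseteq[N]$ of at most $T$ users. The honest users form $\mathcal H\triangleq[N]\setminus\mathcal T$. As in [4], the sets $\mathcal T$ and $\mathcal U$ are arbitrary but fixed, and all parties use the same $\mathcal U$.

## IV. The TinySecAgg Framework

We recall the protocol from [4, Sec. V]. Let $M$ divide $d$, and regard each $\mathbf y\in\mathbb F_p^d$ as a list of shards $\mathbf y_1,\dots,\mathbf y_M\in\mathbb F_p^{d/M}$. The public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{M+T}\in\mathbb F_p$ are distinct. Let $\mathcal P$ be the vector space of polynomials of degree less than $M+T$ with coefficients in $\mathbb F_p^{d/M}$. The secret carried by a polynomial is read off by the linear map

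$$D:\mathcal P\to\mathbb F_p^d,\qquad Df\triangleq\big(f(\beta_1),\dots,f(\beta_M)\big).$$

### A. Offline Phase

For each $k\in[K]$, user $i$ draws $r_{ik}\in\mathbb F_p$ and vectors $\mathbf v_{ikn},\mathbf u_{ikn}\in\mathbb F_p^{d/M}$ for $M<n\le M+T$. All these masks are uniform, mutually independent, and independent of the inputs. The user interpolates $\phi_{ik},\psi_{ik}\in\mathcal P$ from

$$\begin{aligned}D\phi_{ik}&=\mathbf a_{ik},&\phi_{ik}(\beta_n)&=\mathbf v_{ikn},\\ D\psi_{ik}&=r_{ik}\mathbf a_{ik},&\psi_{ik}(\beta_n)&=\mathbf u_{ikn},\end{aligned}\qquad M<n\le M+T,\tag{2}$$

and gives the shares $\phi_{ik}(\alpha_j),\psi_{ik}(\alpha_j)$ to each user $j$.

Members of $\mathcal P$ correspond bijectively to their values at $\beta_1,\dots,\beta_{M+T}$. Hence, given the inputs and all $r_{ik}$, the polynomials in (2) are independent, with $\phi_{ik}$ uniform on $D^{-1}(\mathbf a_{ik})$ and $\psi_{ik}$ uniform on $D^{-1}(r_{ik}\mathbf a_{ik})$.

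### B. Online Phase

User $i$ broadcasts

$$\widehat x_{ik}\triangleq x_{ik}-r_{ik},\qquad k\in[K].\tag{3}$$

From the broadcasts and its shares, each survivor $j$ computes and uploads $\Phi(\alpha_j)$, where

$$\Phi\triangleq\sum_{i\in\mathcal U}\sum_{k\in[K]}\big(\widehat x_{ik}\phi_{ik}+\psi_{ik}\big)\in\mathcal P.\tag{4}$$

With $M+T$ uploads, the server interpolates $\Phi$ and outputs $D\Phi$.

## V. Discussion

The difficulty in proving privacy is that the messages reuse randomness. The mask $r_{ik}$ enters both a broadcast and $\psi_{ik}$, and the uploads involve all the masks of all survivors again.

We handle this by splitting each polynomial into two parts. The first carries the secret, depends linearly on it, and is zero at the colluders' points. The second is a uniform sharing of zero. The colluders' shares involve only the second parts, and in $\Phi$ the first parts add up to an encoding of $\mathbf x_{agg}$. The second parts can therefore be given to the adversary in full, so we never need the distribution of the shares it actually holds. The splitting depends on $\mathcal T$ and is used only in the analysis.

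## VI. Theoretical Analysis

We now state and prove the privacy theorem, and then draw two consequences from its proof.

**Theorem 1 (Privacy):** *In the model of Sections III and IV, for any distribution of the inputs and any fixed $\mathcal T,\mathcal U\subseteq[N]$ with $|\mathcal T|\le T$,*

$$I\big(X_{\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\mathbf x_{agg},X_{\mathcal T},\mathcal R_{\mathcal T}\big)=0,$$

*where $\mathcal R_{\mathcal T}$ consists of the masks $r_{ik},\mathbf v_{ikn},\mathbf u_{ikn}$ with $i\in\mathcal T$, and*

$$\mathcal M_{\mathcal T}\triangleq\Big(\{\widehat x_{ik}\}_{i\in[N],k\in[K]},\ \{\phi_{ik}(\alpha_j),\psi_{ik}(\alpha_j)\}_{i\in[N],k\in[K],j\in\mathcal T},\ \{\Phi(\alpha_j)\}_{j\in[N]}\Big).$$

*Proof:* For $\mathbf y\in\mathbb F_p^d$, define

$$(L\mathbf y)(\alpha)\triangleq\sum_{n\in[M]}\mathbf y_n\prod_{n'\in[M]\setminus\{n\}}\frac{\alpha-\beta_{n'}}{\beta_n-\beta_{n'}}\ \prod_{j\in\mathcal T}\frac{\alpha-\alpha_j}{\beta_n-\alpha_j}.\tag{5}$$

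The degree is at most $M-1+|\mathcal T|$, so $L$ is a linear map into $\mathcal P$. Substitution shows that $DL\mathbf y=\mathbf y$ and that $(L\mathbf y)(\alpha_j)=\mathbf 0$ for $j\in\mathcal T$. Put

$$\phi^\circ_{ik}\triangleq\phi_{ik}-L\mathbf a_{ik},\qquad\psi^\circ_{ik}\triangleq\psi_{ik}-r_{ik}L\mathbf a_{ik},\tag{6}$$

and let $W\triangleq\{(\widehat x_{ik},\phi^\circ_{ik},\psi^\circ_{ik})\}_{i\in[N],k\in[K]}$.

*($W$ is independent of the inputs.)* Fix the inputs. By (3), the $\widehat x_{ik}$ are independent and uniform. Fix these too, which fixes the $r_{ik}$. The polynomials $\phi_{ik},\psi_{ik}$ are then independent and uniform on cosets of $\ker D$, and (6) translates each coset onto $\ker D$. So $W$ is uniform on $(\mathbb F_p\times\ker D\times\ker D)^{NK}$, whatever the inputs are.

*($W$ and $\mathbf x_{agg}$ determine the messages.)* The broadcasts are part of $W$. The shares of $j\in\mathcal T$ equal $\phi^\circ_{ik}(\alpha_j)$ and $\psi^\circ_{ik}(\alpha_j)$. For the uploads, substitute (6) into (4) and use $\widehat x_{ik}+r_{ik}=x_{ik}$ and (1) to get

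$$\Phi=L\mathbf x_{agg}+\sum_{i\in\mathcal U}\sum_{k\in[K]}\big(\widehat x_{ik}\phi^\circ_{ik}+\psi^\circ_{ik}\big).\tag{7}$$

Finally, $W$ and $X_{\mathcal T}$ determine $\mathcal R_{\mathcal T}$ through (3), (6), and (2), in that order. The chain rule and data processing now give

$$\begin{aligned}I(X_{\mathcal H};\mathcal M_{\mathcal T}\mid\mathbf x_{agg},X_{\mathcal T},\mathcal R_{\mathcal T})&\le I(X_{\mathcal H};\mathcal M_{\mathcal T},\mathcal R_{\mathcal T}\mid\mathbf x_{agg},X_{\mathcal T})\\&\le I(X_{\mathcal H};W\mid\mathbf x_{agg},X_{\mathcal T})=0,\end{aligned}\tag{8}$$

where the equality holds because $(X_{\mathcal H},\mathbf x_{agg},X_{\mathcal T})$ is a function of the inputs. □

*Remark 1:* Theorem 1 contains [4, Thm. 1]. Our $\mathcal M_{\mathcal T}$ includes the messages listed in that theorem, the broadcasts added in its proof, and late uploads from users outside $\mathcal U$. Deleting messages cannot increase the mutual information. The hypothesis $|\mathcal U|\ge M+T$ of [4] is needed only for decoding.

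**Theorem 2 (Correctness, [4, Thm. 4]):** *If $|\mathcal U|\ge M+T$, the server outputs $\mathbf x_{agg}$.*

*Proof:* The uploads determine $\Phi\in\mathcal P$. The double sum in (7) lies in $\ker D$, so $D\Phi=DL\mathbf x_{agg}=\mathbf x_{agg}$. □

Since the attack that motivated TinySecAgg spans many rounds, we also record the multi-round statement, with a superscript $t\in[J]$ for the round. Let $S$ collect the datasets, the initial model, and the randomness used for local training, coordinate selection, and rounding. Let $S_{\mathcal T}$ be any function of $S$, representing the coalition's side information.

**Theorem 3 (Multi-Round Privacy):** *Fix $\mathcal T$ with $|\mathcal T|\le T$ and survivor sets with $|\mathcal U^t|\ge M+T$. Suppose that the masks of all rounds are uniform, mutually independent, and independent of $S$. Suppose also that the inputs of each round are functions of $S$ and the server's earlier outputs. Then*

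$$I\big(S;\{\mathcal M^t_{\mathcal T}\}_{t\in[J]}\,\big|\,S_{\mathcal T},\{\mathbf x^t_{agg},X^t_{\mathcal T},\mathcal R^t_{\mathcal T}\}_{t\in[J]}\big)=0.$$

*Proof:* By Theorem 2 and induction on $t$, all inputs are functions of $S$, and hence so is $C\triangleq(S_{\mathcal T},\{\mathbf x^t_{agg},X^t_{\mathcal T}\}_t)$. Given $S$, the variables $W^t$ from the proof of Theorem 1 are uniform, and they are independent because they use disjoint masks. Thus $\{W^t\}_t$ is independent of $S$. Together with $C$, it determines all $\mathcal M^t_{\mathcal T}$ and $\mathcal R^t_{\mathcal T}$. As in (8), the mutual information is at most $I(S;\{W^t\}_t\mid C)=0$. □

*Remark 2:* Like [4, Thm. 1], Theorems 1 and 3 condition on the aggregates. They do not limit what the aggregates themselves reveal.

## VII. Conclusion

We proved the privacy theorem of TinySecAgg, for a fixed honest-but-curious coalition of at most $T$ users and a fixed set of survivors, from one translation (6) and one identity (7). A natural next question is whether other SA schemes built on linear secret sharing admit equally short proofs.

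## Appendix
## Comparison With the Conventional Argument

The outline shared by [4, App. D] and [14] can be phrased as a simulation, which already avoids the entropy computations of [4]. We compare our proof with that shorter form. Besides the one-time pad (3), which both proofs use, it needs the following three steps.

*1) Uniformity of the shares.* One shows that any $T$ shares of a polynomial in (2) are jointly uniform, whatever its secret. In [4, (52)–(56)], this rests on the invertibility of a $T\times T$ matrix of Lagrange coefficients, cited from [10]. Our proof does not determine the distribution of the shares.

*2) Reconstruction of the uploads.* One shows that the coalition can compute $T$ values of $\Phi$, that the aggregate supplies $M$ more, and that these values determine every upload [4, (59)–(60)]. This step takes correctness as an ingredient. In our proof, (7) is obtained by substitution and correctness follows from it.

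*3) Smaller coalitions.* Step 2 fails if $|\mathcal T|<T$ and some honest user $i$ survives. To see this, take a nonzero $\mathbf c\in\mathbb F_p^{d/M}$ and add

$$\mathbf c\prod_{n\in[M]}(\alpha-\beta_n)\prod_{j\in\mathcal T}(\alpha-\alpha_j)\in\ker D$$

to $\psi_{i1}$. The inputs, the broadcasts, and the coalition's shares and masks stay the same, yet every honest upload changes. The conventional argument therefore needs a further routine step, such as enlarging the coalition to size $T$, as is done in [13] for a different scheme. In our proof, $|\mathcal T|$ enters only through the degree of (5).

Formula (5) is itself an interpolation formula, but the proof needs less from it than Steps 1 and 2 assert. Replace $\mathcal P$ by any finite vector space over $\mathbb F_p$, and replace $D$ and the evaluations at $\alpha_j$ by any linear maps. Let the users draw $\phi_{ik},\psi_{ik}$ independently and uniformly from $D^{-1}(\mathbf a_{ik})$ and $D^{-1}(r_{ik}\mathbf a_{ik})$, and let $\mathcal R_{\mathcal T}$ consist of the colluders' $r_{ik},\phi_{ik},\psi_{ik}$. The proof from (6) onward applies as soon as $D$ has a linear right inverse $L$ that gives every colluder a zero share. In this generality the colluders' shares may be linearly dependent, and they need not determine $\Phi$ even together with the aggregate. The conclusions of Steps 1 and 2 can then both be false while our argument remains valid.
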